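# Bootstrap Inference on the Rank of a Matrix with Growing Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Fang (2019) proved that their bootstrap test of $\mathrm{rank}(\Pi_0)\le r$ is asymptotically exact at every null rank, and consistent, when $\Pi_0$ has fixed size $m\times k$. They left diverging dimensions open. We extend their theorem, for the analytic version of the test, to the mean of $n$ i.i.d. matrices with growing dimensions $m\ge k$. We assume bounded moments of order $\gamma>4$ for linear functionals of the errors, a nondegeneracy condition, a suitable rank threshold, and either $mk=o(n)$ or $m\le n^a$ with $a<1-2/\gamma$. For fixed $r$ and random-sign bootstrap weights, the test is asymptotically exact at every null rank if the smallest nonzero singular value $\sigma$ satisfies $n\sigma^2\gg m\sqrt{m/k}$. It is consistent when the squared distance from the null is of larger order than $\sqrt{mk}/n$, which is the optimal rate. The same conclusions hold for the empirical bootstrap if $mk=o(n)$. Gaussian examples show that neither this restriction nor the condition on $\sigma$ can be weakened in general. Exactness extends to growing $r$, under a corresponding condition on $\sigma$, when $r-\mathrm{rank}(\Pi_0)$ is bounded.

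## 1 Introduction

Identification in an instrumental variable (IV) model and the number of factors in a panel are both questions about the rank of an unknown $m\times k$ matrix $\Pi_0$, with $m\ge k$. For a given $r<k$, the hypotheses are

$$\mathrm H_0:\ \mathrm{rank}(\Pi_0)\le r\qquad\text{against}\qquad \mathrm H_1:\ \mathrm{rank}(\Pi_0)>r .$$

Chen and Fang (2019), CF hereafter, showed that tests calibrated at rank $r$ can over-reject when the true rank $r_0$ is smaller. They proposed a bootstrap test based on $\phi_r(\Pi)=\sum_{j>r}\sigma_j^2(\Pi)$, where $\sigma_j$ is the $j$th largest singular value. By their Theorem 3.2, its rejection probability tends to the nominal level under each fixed null and to one under each fixed alternative. The proof uses a second order Delta method and needs $m$ and $k$ to be fixed. CF leave diverging dimensions open, and name many instruments and large factor models as the cases of interest.

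This paper treats that problem when $\Pi_0$ is the mean of $n$ i.i.d. matrices. We keep CF's statistic and their analytic critical value. We assume that linear functionals of the errors have bounded moments of order $\gamma>4$, and that either $mk=o(n)$ or $m\le n^a$ with $a<1-2/\gamma$. For size control we also need a nondegeneracy condition and a rank threshold lying between the noise and the signal. For fixed $r$ there are three findings.

First, with random-sign weights the test is asymptotically exact at every $r_0\le r$, provided $n\sigma_{r_0}^2(\Pi_0)\gg m\sqrt{m/k}$ when $r_0\ge1$. Given enough moments, the matrix may thus have $n^{2-\epsilon}$ entries. The empirical bootstrap is exact under the additional condition $mk=o(n)$.

Second, both conditions are sharp. We compute the limiting rejection probability in Gaussian models where they fail. The empirical bootstrap becomes conservative once $mk$ is of order $n$. With $k$ fixed and a singular value equal to one, the test can over-reject once $m$ is of order $n^{2/3}$, even though the rank is estimated correctly.

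Third, the test is consistent whenever $n\phi_r(\Pi_0)\gg\sqrt{mk}$, with no gap condition on the singular values. For the empirical bootstrap we require $mk=O(n)$ here. No test has a better rate.

The size result also allows $r$ to grow if $r-r_0$ is bounded, and it allows pervasive factors. Unlike CF's theorem, it does not cover general estimators, dependent data, or the numerical derivative.

Two difficulties arise that are absent in fixed dimension. The statistic need not be close in law to its Gaussian analog, because it contains a random shift that can exceed the Gaussian fluctuations. In addition, when $r_0<r$ it depends nonsmoothly on the extreme eigenvalues of a large random matrix with dependent entries. We show that sign weights reproduce the shift, and we prove an invariance principle for the remainder.

The tests of Cragg and Donald (1997), Robin and Smith (2000), Kleibergen and Paap (2006), Portier and Delyon (2014) and Choudhury, Das and Chatterjee (2026) concern fixed dimensions. In high dimensions, Onatski (2009) tests the number of factors with eigenvalue ratios, and Cui et al. (2024) test the rank of a mean matrix using sparse estimates of its singular vectors. For $r=0$, CF's statistic is a squared Euclidean norm, and that case is understood. Fang and Koike (2024) study Gaussian and bootstrap approximations on balls in dimension $o(n)$, and Wang and Xu (2019) study sign randomization. An advantage of the wild bootstrap in high dimensions was already found by Mammen (1993). Our contribution is the case $r\ge1$, where the rank and singular subspaces are estimated and $r_0$ may be below $r$.

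Several ideas in the proofs are borrowed. Lindeberg replacement with a smoothed maximum follows Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013); see Brailovskaya and van Handel (2024) for related universality results for matrix sums. Checking a bootstrap on two replicates goes back to Hoeffding (1952); see also Bücher and Kojadinovic (2019). Separate perturbation rates for left and right singular subspaces appear in Cai and Zhang (2018). The bias that the mean of the noise Gram matrix induces in singular vectors is studied by Zhang, Cai and Wu (2022).

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $|U|_\gamma=(E|U|^\gamma)^{1/\gamma}$. The relation $a_n\gg b_n$ means $a_n/b_n\to\infty$. The bounded Lipschitz distance between laws is $d_{\rm BL}$. The standard normal cdf is $\Phi$, and $z=\Phi^{-1}(1-\alpha)$. Dimensions, ranks and distributions may all depend on $n$.

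Section 2 describes the test and the two obstacles to its validity. Section 3 states the results, and Section 4 concludes. Appendix A proves the main results from the lemmas in Appendix B.

## 2 Implementation, Motivations and Overview

Let $X_1,\dots,X_n$ be i.i.d. with mean $\Pi_0$, and let $\hat\Pi_n$ be their average. We consider two kinds of bootstrap weights $w=(w_1,\dots,w_n)$, both independent of the data.

- *Multinomial weights* are $w_i=N_i-1$, where $N_i$ counts how often $i$ occurs in $n$ uniform draws from $\{1,\dots,n\}$. They give the empirical bootstrap.
- *Sign weights* are $w_i=\epsilon_i-\bar\epsilon$, where the $\epsilon_i$ are i.i.d. uniform on $\{-1,1\}$ with average $\bar\epsilon$. They give the Rademacher wild bootstrap.

CF's analytic test at level $\alpha$ runs as follows.

**Step 1.** Compute a singular value decomposition $\hat\Pi_n=\hat P\hat\Sigma\hat Q^\top$ and the statistic $T_n=n\phi_r(\hat\Pi_n)$.

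**Step 2.** For a threshold $\kappa_n>0$, let $\hat r_n$ be the number of $j\le r$ with $\sigma_j(\hat\Pi_n)\ge\kappa_n$. Obtain $\hat P_2$ and $\hat Q_2$ by deleting the first $\hat r_n$ columns of $\hat P$ and $\hat Q$.

**Step 3.** Let $\hat c_{n,1-\alpha}$ be the conditional $(1-\alpha)$-quantile, given the data, of

$$T_n^*=\phi_{r-\hat r_n}\big(\hat P_2^\top\hat{\mathcal M}_n^*\hat Q_2\big),\qquad \hat{\mathcal M}_n^*=\frac1{\sqrt n}\sum_{i=1}^nw_iX_i .$$

**Step 4.** Reject if $T_n>\hat c_{n,1-\alpha}$.

To see informally what can go wrong, take $r$ fixed. The Gaussian fluctuations of $T_n$ then have order $\sqrt{mk}$, and two errors compete with them.

The first comes from the weights. The statistic contains the average of the squared norms of the errors, and $T_n^*$ reweights its terms by $w_i^2$. This adds noise of order $mk/\sqrt n$ with multinomial weights, but only $mk/n$ with sign weights.

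The second comes from estimating singular vectors. Correlation between columns of the errors lowers $T_n$ by an amount of order $m^2/(n\sigma_{r_0}^2)$. In the example of Theorem 3.3(ii), it lowers $T_n^*$ by twice that amount.

When the nonzero singular values are bounded away from zero, Theorem 3.2 gives the following ranges under our moment and nondegeneracy conditions. One may take $\kappa_n=(m/n)^{1/4}$ in all of them.

| Shape | Multinomial weights | Sign weights |
|---|---|---|
| $k$ fixed | $m=o(n^{2/3})$ | $m=o(n^{2/3})$ |
| $k$ proportional to $m$ | $m=o(n^{1/2})$ | $m\le n^a$ for any $a<1-2/\gamma$ |

## 3 The Inferential Theory

We first reduce the statistic and its bootstrap version to functions of one block of the noise. We then approximate their joint law, and finally obtain size and power.

### 3.1 Perturbation Properties

Fix constants $K<\infty$ and $\gamma>4$. Call a random matrix $\xi$ *regular* if $E\xi=0$ and $|\mathrm{tr}(A^\top\xi)|_\gamma\le K\|A\|$ for all $A$. Its entries may be dependent and skewed, and its covariance may be singular. Put

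$$p=m-r_0,\quad q=k-r_0,\quad s=r-r_0,\quad v=\sqrt{pq},\quad d=(m-r)(k-r).$$

Let $\Pi_0=P_0\Sigma_0Q_0^\top$ be a singular value decomposition. For numbers $\ell_1,\ell_2\ge1$, define

$$\mathcal E_i=\mathrm{diag}(\ell_1^{-1}I_{r_0},I_p)\,P_0^\top(X_i-\Pi_0)Q_0\,\mathrm{diag}(\ell_2^{-1}I_{r_0},I_q).$$

**Assumption 3.1.** The $X_i$ are i.i.d. with mean $\Pi_0$, and $\mathcal E_1$ is regular.

**Assumption 3.2.** Either (a) $mk=o(n)$, or (b) $m\le n^a$ for a constant $a<1-2/\gamma$.

The main case is $\ell_1=\ell_2=1$, in which Assumption 3.1 says that $X_1-\Pi_0$ is regular. Larger values accommodate pervasive factors. They play no part in computing the test.

Let $\xi_i$ be the lower right $p\times q$ block of $\mathcal E_i$. Let $\mathcal G$ be a centered Gaussian matrix with the covariance of $\xi_1$.

**Assumption 3.3.** We have $r_0\le r$, and:

(i) $s$ is bounded.

(ii) $pq/\phi_s(\mathcal G)=O_p(1)$.

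(iii) If $r_0\ge1$, then $\kappa_n\le\sigma_{r_0}(\Pi_0)/2$ and, with $\bar r=\min(r_0,q)$,

$$\lambda^2\equiv\frac{n\sigma_{r_0}^2(\Pi_0)}{\ell_1^2\ell_2^2}\ \gg\ \frac{\bar r^2mk}{q}+\bar r\,m\sqrt{\frac pq}.\tag{1}$$

(iv) If $r_0<r$, then $n\kappa_n^2\gg p$.

For bounded $r$, part (i) is automatic and (1) reduces to $\lambda^2\gg m\sqrt{m/k}$. By Lemma B.5, part (ii) holds if the covariance of $\mathrm{vec}(\xi_1)$ has eigenvalues bounded away from zero.

For a fixed distribution, part (ii) follows from CF's requirement that the limiting cdf be continuous at its $(1-\alpha)$-quantile. Indeed, $\{\phi_s=0\}$ is an algebraic set, so its Gaussian measure is zero or one, and their requirement excludes the value one.

Write $M=n^{-1/2}\sum_i\mathcal E_i$ and $M^*=n^{-1/2}\sum_iw_i\mathcal E_i$. Partition both after the first $r_0$ rows and columns.

**Proposition 3.1.** *Under Assumptions 3.1–3.3, $P(\hat r_n=r_0)\to1$ and, for either kind of weights,*

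$$T_n=\phi_s(M_{22})+o_p(v),\qquad T_n^*=\phi_s(M_{22}^*)+o_p(v).$$

This takes the place of the second order Delta method. Throughout, $o_p$ and $O_p$ refer to the joint law of the data and the weights.

### 3.2 The Approximating Distributions

Define

$$\zeta_n=\frac1n\sum_{i=1}^n\big(\|\xi_i\|^2-E\|\xi_1\|^2\big),\qquad R(w)=\frac1n\sum_{i=1}^n(w_i^2-1)\|\xi_i\|^2 .\tag{2}$$

Let $w^1,w^2$ be independent draws of the weights, and let $T_{n,1}^*,T_{n,2}^*$ be the corresponding bootstrap statistics.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold. The conditional law, given $(w^1,w^2)$, of*

$$v^{-1}\big(T_n-\zeta_n,\ \ T_{n,1}^*-\zeta_n-R(w^1),\ \ T_{n,2}^*-\zeta_n-R(w^2)\big)$$

*is within $o_p(1)$, in $d_{\rm BL}$, of the law of three independent copies of $\phi_s(\mathcal G)/v$. Moreover, $R(w)=O_p(v^2/n)$ for sign weights and $R(w)=O_p(v^2/\sqrt n)$ for multinomial weights.*

The shift $\zeta_n$ can have order $v^2/\sqrt n$, for example when the errors are scale mixtures of Gaussian matrices. If $pq\gg n$, it then dominates the Gaussian fluctuations. It does not affect the test, because the same realization of $\zeta_n$ enters the statistic and the critical value.

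### 3.3 Size and Power of the Bootstrap Test

The next theorem is the main result.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $\alpha\in(0,1)$.*

*(i) Suppose Assumption 3.3 holds. With sign weights, or with multinomial weights and $d=o(n)$,*

$$\lim_{n\to\infty}P(T_n>\hat c_{n,1-\alpha})=\alpha .$$

*(ii) Suppose $\ell_1=\ell_2=1$ and $n\phi_r(\Pi_0)\gg\min(r+1,k-r)\sqrt{mk}$. With sign weights, or with multinomial weights and $mk=O(n)$, and for any thresholds $\kappa_n$,*

$$\lim_{n\to\infty}P(T_n>\hat c_{n,1-\alpha})=1 .$$

For a fixed distribution with more than four moments, and with $\kappa_n\to0$ and $\sqrt n\kappa_n\to\infty$, this recovers CF's conclusion for the analytic test of a mean.

**Remark 3.1.** For bounded $r$, the rate in (ii) is optimal by the usual argument for signal detection (Baraud, 2002). Let the errors have i.i.d. $N(0,1)$ entries. Compare $\sqrt n\Pi_0=\mathrm{diag}(\lambda I_r,0)$ with $\mathrm{diag}(\lambda I_r,\Delta)$, where $\Delta$ has independent symmetric entries $\pm(h/\sqrt d)^{1/2}$ and $\lambda^2\ge h\sqrt d$. These alternatives satisfy $n\phi_r(\Pi_0)=h\sqrt d$, and $d\asymp mk$. The likelihood ratio of their mixture has second moment $\cosh(h/\sqrt d)^d\le e^{h^2/2}$. Hence the average power of any level $\alpha$ test is at most $\alpha+(e^{h^2/2}-1)^{1/2}$, which is close to $\alpha$ for small $h$.

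#### 3.3.1 Sharpness of the Conditions

Consider the following model, indexed by $\rho\in[0,1)$ and $\lambda>0$. Take $r=1$, $\sqrt n\Pi_0=\lambda e_1e_1^\top$ and $\sqrt n\kappa_n\le\lambda/2$, where $e_j$ denotes a coordinate vector. The rows of $X_i-\Pi_0$ are i.i.d. with law

$$N\big(0,\ I_k+\rho(e_1e_2^\top+e_2e_1^\top)\big).\tag{3}$$

With $\ell_1=\ell_2=1$, this model satisfies Assumption 3.1 for every $\gamma$. It satisfies all of Assumption 3.3 except possibly (1).

**Theorem 3.3.** *Let Assumption 3.2 hold, and let $\alpha\in(0,1/2)$.*

*(i) Suppose the errors have i.i.d. $N(0,1)$ entries, $r_0=r$, and Assumption 3.3 holds. If $d/n\to c\in(0,\infty]$, then the rejection probability with multinomial weights tends to $1-\Phi(z\sqrt{1+c})<\alpha$.*

*In (ii) and (iii), use sign weights, or use multinomial weights and assume $d=o(n)$.*

*(ii) In model (3), let $\rho>0$, $\lambda^2\gg m$ and $m^2/(\lambda^2\sqrt d)\to h\in(0,\infty]$. Then the rejection probability tends to $1-\Phi(z-\rho^2h/\sqrt2)>\alpha$.*

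*(iii) In model (3), let $\rho=0$, $m\to\infty$, $k/m\to y\in(0,1]$ and $\sqrt{mk}/\lambda^2\to h\in(0,1)$. Then the rejection probability tends to $1-\Phi(z+h/\sqrt2)<\alpha$.*

Parts (ii) and (iii) show that $\lambda^2\gg m\sqrt{m/k}$ cannot be replaced by $\lambda^2\ge Cm\sqrt{m/k}$ for any constant $C$, whether $k=o(m)$ or $k\asymp m\to\infty$. At $\alpha=5\%$, the limit in (i) is about $1\%$ when $c=1$. The limit in (ii) is about $17\%$ when $\rho^2h=1$, and equals one when $h=\infty$.

#### 3.3.2 Illustration: Many Instruments and Large Factor Models

Let $X_i=V_iZ_i^\top$, where $V\in\mathbf R^m$ contains the instruments and $Z=\Theta^\top V+u\in\mathbf R^k$ the regressors. Suppose $E[u|V]=0$, $E[uu^\top|V]\succeq cI$ and $E[VV^\top]\succeq cI$ for some $c>0$. The null space of $\Pi_0$ is that of $\Theta$, so the covariance of $\mathrm{vec}(\xi_1)$ is at least $c^2I$.

If $k$ is fixed, regularity holds when the entries of $Z$ and all unit linear combinations of $V$ have bounded moments of order $2\gamma$. Conditional heteroskedasticity is allowed. If the nonzero singular values of $\Pi_0$ are bounded away from zero, the test of identification ($r=k-1$) is therefore asymptotically exact at every null rank for $m=o(n^{2/3})$.

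Next let $X_i=Y_{1i}Y_{2i}^\top$, where $Y_j=\Lambda_jF+u_j$ and both $r$ and the number of factors are fixed. Suppose that $F,u_1,u_2$ are independent, with covariance eigenvalues bounded away from zero. Suppose also that each is a linear image, with bounded operator norm, of independent standardized variables whose moments of order $2\gamma$ are bounded. Let the singular values of $\Lambda_1$ and $\Lambda_2$ have orders $\sqrt m$ and $\sqrt k$.

Assumption 3.1 then holds with $\ell_1=\sqrt m$ and $\ell_2=\sqrt k$. This follows from the bound $|\eta^\top A\eta-\mathrm{tr}A|_\gamma\le C\|A\|$ for a vector $\eta$ of such variables (Bai and Silverstein, 2010, Lemma B.26). Under the null, $\lambda^2\asymp n$, and $\xi_1$ is the outer product of projections of $u_1$ and $u_2$, so it is nondegenerate. With sign weights and $\kappa_n=(m/n)^{1/4}$, the test is thus asymptotically exact for $k\asymp m\le n^a$, where $a<1-2/\gamma$.

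## 4 Conclusion

Under Assumptions 3.1–3.3, CF's analytic test with sign weights remains exact for i.i.d. means whose number of entries can far exceed the sample size. The empirical bootstrap requires, in general, that $(m-r)(k-r)=o(n)$. For fixed $r$, the signal condition and the consistency rate cannot be improved in general. We do not claim that Assumption 3.2 is necessary, or that (1) is sharp when $r$ grows. The case of unbounded $r-r_0$ is not treated.

## Appendix A: Proofs of Main Results

We use repeatedly that $\phi_s(A)=\min_U\|AU\|^2$ for a matrix $A$ with $q$ columns, where $U$ ranges over $q\times(q-s)$ matrices with orthonormal columns (CF, Lemma 3.1). By passing to subsequences, we may assume under the null that $s$ is constant, and that either $r_0=0$ for all $n$ or $r_0\ge1$ for all $n$. Since $\sum_iw_i=0$, replacing $X_i$ by $X_i-\Pi_0$ does not change $\hat{\mathcal M}_n^*$.

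**Proof of Proposition 3.1.** By orthogonal invariance, take $P_0$ and $Q_0$ to be identity matrices. Submatrices and transposes of regular matrices are regular. Apply Lemma B.4(i) to $\mathcal E_i$, to the transpose of its first $r_0$ rows, and to $\xi_i$. This gives

$$\|M_{11}\|_{\rm op}+\|M_{12}\|_{\rm op}=O_p(\sqrt k),\qquad\|M_{21}\|_{\rm op}=O_p(\sqrt m),\qquad\|M_{22}\|_{\rm op}=O_p(\sqrt p),$$

and the same bounds for $M^*$. If $r_0=0$, then $P(\hat r_n=0)\to1$ by Assumption 3.3(iv), and on this event both identities hold without remainder.

Let $r_0\ge1$, and put $e=\sqrt{mk}/\lambda+m\sqrt p/\lambda^2$. Condition (1) says that $\bar re=o(\sqrt q)$, and it implies $m=o(\lambda^2)$. We have

$$Y\equiv\sqrt n\hat\Pi_n=\begin{pmatrix}\ell_1\ell_2A&\ell_1M_{12}\\ \ell_2M_{21}&M_{22}\end{pmatrix},$$

where $A-M_{11}$ is diagonal with smallest entry $\lambda$. Thus $\sigma_{r_0}(A)=\lambda(1+o_p(1))$, and $\sigma_{r_0}(Y)\ge\ell_1\ell_2\sigma_{r_0}(A)$. Subtracting $M_{22}-M_{21}A^{-1}M_{12}$ from the lower right block of $Y$ leaves a matrix of rank $r_0$. Hence

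$$\sigma_{r_0+1}(Y)\le\|M_{22}-M_{21}A^{-1}M_{12}\|_{\rm op}=O_p(\sqrt p+e)=O_p(\sqrt p).$$

The conditions on $\kappa_n$ now give $P(\hat r_n=r_0)\to1$. We work on this event.

Write $\hat P_2=\binom{y}{y'}$ and $\hat Q_2=\binom{x}{x'}$, where $y$ and $x$ have $r_0$ rows. Let $J=\hat P_2^\top Y\hat Q_2$. Then $T_n=\phi_s(J)$ and $\|J\|_{\rm op}=O_p(\sqrt p)$. The identities $Y^\top\hat P_2=\hat Q_2J^\top$ and $Y\hat Q_2=\hat P_2J$ contain the block equations

$$\ell_1\ell_2A^\top y+\ell_2M_{21}^\top y'=xJ^\top,\qquad \ell_1\ell_2Ax+\ell_1M_{12}x'=yJ,\qquad \ell_2M_{21}x+M_{22}x'=y'J .$$

The first gives $\ell_1\|y\|_{\rm op}=O_p(\sqrt m/\lambda)$. The second then gives

$$\ell_2\|x\|_{\rm op}=O_p\big(\sqrt k/\lambda+\sqrt{mp}/\lambda^2\big)=O_p(e/\sqrt m),$$

which is also $O_p(\sqrt m/\lambda)=o_p(1)$.

Since $y'^\top y'=I-y^\top y$, the polar decomposition gives $y'=O_1(I-y^\top y)^{1/2}$ with $O_1$ orthogonal. So $y'-O_1$ has rank at most $r_0$ and operator norm at most $\|y\|_{\rm op}^2=O_p(m/\lambda^2)$. The same holds for $x'-O_2$, for an orthogonal $O_2$. By the third block equation,

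$$O_1J-M_{22}O_2=(O_1-y')J+\ell_2M_{21}x+M_{22}(x'-O_2).$$

By direct multiplication,

$$\begin{aligned}\hat P_2^\top\hat{\mathcal M}_n^*\hat Q_2-O_1^\top M_{22}^*O_2={}&\ell_1y^\top(\ell_2M_{11}^*x+M_{12}^*x')+\ell_2y'^\top M_{21}^*x\\&+(y'-O_1)^\top M_{22}^*x'+O_1^\top M_{22}^*(x'-O_2).\end{aligned}$$

Each of the seven terms on the two right sides has rank at most $\bar r$ and operator norm $O_p(e)$. The variational formula for $\phi_s$ gives

$$|\phi_s(B+B')-\phi_s(B)|\le\|B'\|_*\big(2\|B\|_{\rm op}+\|B'\|_{\rm op}\big).$$

Both remainders are therefore $O_p(\bar re\sqrt p)=o_p(v)$. ∎

**Proof of Theorem 3.1.** Combine Proposition 3.1 with parts (ii) and (iii) of Lemma B.4. ∎

**Proof of Theorem 3.2.** (i) We have $v\le m=o(n)$ and $v^2\le(s+1)^2d$. So $R(w)=o_p(v)$ in both cases. Let $F_n$ be the cdf of $\phi_s(\mathcal G)/v$, which satisfies (B.4) by Lemma B.5. By Theorem 3.1 and Lemma B.6, for each small $\epsilon>0$, with probability tending to one,

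$$F_n^{-1}(1-\alpha-\epsilon)\le(\hat c_{n,1-\alpha}-\zeta_n)/v\le F_n^{-1}(1-\alpha+\epsilon).$$

Here we used that $\zeta_n$ does not depend on the weights. By Theorem 3.1 and (B.4), the cdf of $(T_n-\zeta_n)/v$ is uniformly within $o(1)$ of $F_n$, and the jumps of $F_n$ vanish. Every limit point of the rejection probability thus lies in $[\alpha-\epsilon,\alpha+\epsilon]$.

(ii) Again take $P_0,Q_0$ to be identities. Put $\theta=\sqrt n\Pi_0$ and $r_*=\min(r+1,k-r)$. Let $\hat U$ consist of the last $k-r$ columns of $\hat Q$. These are columns of $\hat Q_2$, so

$$T_n=\|(\theta+M)\hat U\|^2,\qquad T_n^*\le\|M^*\hat U\|^2 .$$

One of $\hat U\hat U^\top$ and $I-\hat U\hat U^\top$ has rank at most $r_*$. For every $k\times k$ matrix $B$ it follows that

$$|\mathrm{tr}(\hat U^\top B\hat U)|\le|\mathrm{tr}B|+\min\big(r_*\|B\|_{\rm op},\ \sqrt{r_*}\|B\|\big).\tag{A.1}$$

Apply (A.1) to $B=M^{*\top}M^*-M^\top M$. Lemma B.4(i) and (iii), used for the full $m\times k$ errors, give

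$$\|M^*\hat U\|^2-\|M\hat U\|^2=O_p(r_*\sqrt{mk}).$$

Let $P_1$ contain $r$ leading left singular vectors of $\theta$, and put $\theta'=(I-P_1P_1^\top)\theta$ and $t=\|\theta\hat U\|$. Then $t^2\ge\phi_r(\theta)=\|\theta'\|^2$. By Lemma B.4(i),

$$\|P_1^\top M\hat U\|\le\sqrt{r_*}\,\|P_1^\top M\|_{\rm op}=O_p(\sqrt{r_*k}).$$

Computing second moments gives $\mathrm{tr}(\theta'^\top M)=O_p(\|\theta'\|)$ and $\|\theta'^\top M\|=O_p(\sqrt k\|\theta'\|)$. With (A.1), we obtain

$$|\mathrm{tr}(\hat U^\top\theta^\top M\hat U)|\le t\,\|P_1^\top M\hat U\|+|\mathrm{tr}(\hat U^\top\theta'^\top M\hat U)|\le t\,O_p(\sqrt{r_*k}).$$

Consequently

$$T_n-T_n^*\ge t^2-t\,O_p(\sqrt{r_*k})-O_p(r_*\sqrt{mk}).$$

Since $t^2\ge\phi_r(\theta)\gg r_*\sqrt{mk}$, we have $P(T_n^*\le T_n-1)\to1$. The conditional probability of this event given the data then tends to one in probability. Hence $P(\hat c_{n,1-\alpha}\le T_n-1)\to1$. ∎

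**Proof of Theorem 3.3.** In all three parts $s=0$, $v^2=d\to\infty$, and $\phi_0(\mathcal G)\sim\chi_d^2$.

(i) Given $w$, the variable $R(w)$ has mean $d(\overline{w^2}-1)$ and variance $O_p(d/n)$, where $\overline{w^2}=n^{-1}\sum_iw_i^2$. By Lemma B.1, $\sqrt n(\overline{w^2}-1)$ converges in law to $N(0,2)$. Theorem 3.1 holds conditionally on the weights. Therefore the variables

$$\frac{T_{n,j}^*-\zeta_n-d}{\sqrt{2d(1+d/n)}},\qquad j=1,2,$$

converge jointly to independent standard normals. Lemma B.6 gives $\hat c_{n,1-\alpha}-\zeta_n-d=(z+o_p(1))\sqrt{2d(1+d/n)}$. Since $(T_n-\zeta_n-d)/\sqrt{2d}$ is asymptotically standard normal and $z>0$, the claim follows.

For (ii) and (iii), let $Y=\lambda e_1e_1^\top+M$. We have $\lambda\to\infty$ and $\sigma_1(Y)\ge\lambda+M_{11}$, so $P(\hat r_n=1)\to1$. Let $\hat a$ and $\hat b$ be leading left and right singular vectors of $Y$. On this event,

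$$T_n=\|Y\|^2-\sigma_1^2(Y),\qquad T_n^*=\|M^*\|^2-\|M^*\hat b\|^2-\|M^{*\top}\hat a\|^2+(\hat a^\top M^*\hat b)^2 .\tag{A.2}$$

The data are Gaussian and $\sum_iw_i=0$. So, given $w$, the matrix $M^*$ is independent of $Y$ and distributed as $(\overline{w^2})^{1/2}M$. By Lemma B.4(ii) and (iii),

$$\frac{\|M_{22}\|^2-\zeta_n-d}{\sqrt{2d}}\ \text{ and two replicates of }\ \frac{\|M_{22}^*\|^2-\zeta_n-d}{\sqrt{2d}}\tag{A.3}$$

converge jointly to three independent standard normals.

(ii) Put $b_n=m^2/\lambda^2$. The hypotheses give $\sqrt d=O(b_n)$ and $b_n=o(m)$. Hence $k=o(m)$, $k=o(b_n)$ and $\lambda\sqrt k=o(m)$. Write $M=[M_1,M_2]$, where $M_1$ is the first column, and partition $M^*$ likewise. Then

$$Y^\top Y=\begin{pmatrix}A&B^\top\\B&C\end{pmatrix},\qquad C=M_2^\top M_2,\qquad B=\lambda M_2^\top e_1+M_2^\top M_1 .$$

Here $\|C\|_{\rm op}=O_p(m)$ and $\|B-\rho me_1\|=O_p(\lambda\sqrt k+\sqrt{mk})=o_p(m)$. By Weyl's inequality, $\mu\equiv\sigma_1^2(Y)=\lambda^2(1+o_p(1))$. The eigenvector equation shows that $\hat b$ is proportional to $(1,x^\top)^\top$, where

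$$x=(\mu I-C)^{-1}B=\frac m{\lambda^2}\big(\rho e_1+o_p(1)\big),\qquad\mu=A+B^\top x .$$

Thus $T_n=\|M_2\|^2-(\rho^2+o_p(1))b_n$.

For the bootstrap, independence gives $\|M^{*\top}\hat a\|^2=O_p(k)$, which also bounds the last term in (A.2). Moreover,

$$\|M^*\hat b\|^2=\|M_1^*\|^2+2x^\top M_2^{*\top}M_1^*+O_p(m\|x\|^2)=\|M_1^*\|^2+(2\rho^2+o_p(1))b_n .$$

The first rows of $M_2$ and $M_2^*$ have squared norm $O_p(k)$. Therefore

$$T_n=\|M_{22}\|^2-(\rho^2+o_p(1))b_n,\qquad T_n^*=\|M_{22}^*\|^2-(2\rho^2+o_p(1))b_n .$$

If $h<\infty$, the claim follows from (A.3) and Lemma B.6. If $h=\infty$, then $(T_n-T_n^*)/b_n\to\rho^2$ in probability. The rejection probability then tends to one, as at the end of the proof of Theorem 3.2.

(iii) For a rank one signal in Gaussian white noise with $\lambda^2/\sqrt{mk}\to1/h>1$, Benaych-Georges and Nadakuditi (2012) show that $\sigma_1^2(Y)=(\lambda^2+m)(\lambda^2+k)/\lambda^2+o_p(m)$. Also, $\|Y\|^2=\lambda^2+m+k+\|M_{22}\|^2+o_p(m)$. Hence $T_n=\|M_{22}\|^2-h\sqrt d+o_p(\sqrt d)$.

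By (A.2) and independence,

$$T_n^*=\|M^*\|^2-m-k+o_p(m)=\|M_{22}^*\|^2+o_p(\sqrt d).$$

Now apply (A.3) and Lemma B.6. ∎

## Appendix B: Auxiliary Lemmas

Put $L=\log n$. Constants $C$ depend only on $K$, $\gamma$ and $s$. Let $w^0=(1,\dots,1)$, and let $w^1,w^2$ be independent draws of either kind of weights.

**Lemma B.1.** *Both kinds of weights satisfy $Ew_1^4\le16$, $P(\max_i|w_i|>L)\to0$ and $\overline{w^2}=1+O_p(n^{-1/2})$. The matrix $\hat C=(w^{j\top}w^l/n)_{j,l=0}^2$ tends to $I_3$ in probability. For multinomial weights, $\sqrt n(\overline{w^2}-1)$ converges in law to $N(0,2)$.*

**Proof.** For sign weights, $|w_i|\le2$ and $\overline{w^2}=1-\bar\epsilon^2$. For multinomial weights, $N_i$ is binomial with fourth central moment at most $4$, and $P(N_i\ge j)\le1/j!$. Also, $n\overline{w^2}$ is Pearson's statistic for $n$ draws from $n$ equiprobable cells. It is asymptotically normal with centering $n$ and variance $2n$ (Morris, 1975). In both cases $w^{0\top}w=0$, and $w$ has mean zero and covariance at most $I_n$. This gives $w^{1\top}w^2=O_p(\sqrt n)$. ∎

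In Lemmas B.2–B.4, Assumption 3.2 holds and $\xi_1,\dots,\xi_n$ are any i.i.d. regular $p\times q$ matrices with $q\le p\le m$ and $1\le q\le k$. We define $v$, $\mathcal G$, $\zeta_n$ and $R(w)$ from them as before. In either case of Assumption 3.2, $p=o(n)$ and eventually $q\le n^a$ for some $a<1-2/\gamma$. Put $D_0=E\xi_1^\top\xi_1$ and

$$M(w)=\frac1{\sqrt n}\sum_iw_i\xi_i,\qquad D(w)=\frac1n\sum_iw_i^2\xi_i^\top\xi_i,\qquad H(w)=\frac1n\sum_{i\ne l}w_iw_l\xi_i^\top\xi_l .$$

Thus $M(w)^\top M(w)=D(w)+H(w)$. After enlarging $K$, the matrix $\mathcal G$ is regular too. Minkowski's inequality, applied to the sum of squared entries, gives for nonrandom $A$ and $B$

$$\big|\,\|A\xi_1B\|\,\big|_\gamma\le K\|A\|\|B\| .\tag{B.1}$$

In particular, $D_0$ and $E\xi_1\xi_1^\top$ have operator norm at most $K^2p$.

We use the following form of Theorem A.1 of Chen, Gittens and Tropp (2012), obtained by symmetrization and Hermitian dilation. Let $Y_1,\dots,Y_n$ be independent centered matrices with at most $n$ rows and columns, and let $2\le t\le\gamma$. Then

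$$\Big|\,\big\|\textstyle\sum_iY_i\big\|_{\rm op}\Big|_t\le CL\Big(\big\|\sum_iEY_iY_i^\top\big\|_{\rm op}^{1/2}+\big\|\sum_iEY_i^\top Y_i\big\|_{\rm op}^{1/2}+\big|\max_i\|Y_i\|_{\rm op}\big|_t\Big).\tag{B.2}$$

**Lemma B.2.** *(i) For nonrandom $w$ with $\max_i|w_i|\le L$, we have $\big|\,\|M(w)\|_{\rm op}\big|_\gamma\le CL^2\sqrt p$. This remains true if some of the $\xi_i$ are replaced by independent copies of $\mathcal G$.*

*(ii) For $j=0,1,2$, both $D(w^j)-\hat C_{jj}D_0$ and $D(w^j)-D_0$ have operator norm $o_p(v)$.*

**Proof.** (i) Apply (B.2) with $t=\gamma$. The first two terms in the bracket are at most $KL\sqrt p$. By (B.1), the third is at most $KLn^{1/\gamma-1/2}v\le KL\sqrt p$.

(ii) In case (a) of Assumption 3.2, $E\|D(w^j)-\hat C_{jj}D_0\|^2\le Cv^4/n=o(v^2)$.

In case (b), condition on weights bounded by $L$. For a unit vector $x$, (B.1) gives

$$E\|\xi_1^\top\xi_1x\|^2\le E\big[\|\xi_1\|^2\|\xi_1x\|^2\big]\le K^4v^2p .$$

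Apply (B.2) with $t=\gamma/2$ to $Y_i=n^{-1}w_i^2(\xi_i^\top\xi_i-D_0)$. The resulting bound is $CL^3v\big(\sqrt{p/n}+vn^{2/\gamma-1}\big)$. This is $o(v)$ because $v\le p\le n^a$.

In both cases, $|\hat C_{jj}-1|\,\|D_0\|_{\rm op}=O_p(p/\sqrt n)=o_p(v)$. ∎

For a symmetric matrix $A$, let $g_s(A)$ be the sum of its $s$ largest eigenvalues.

**Lemma B.3.** *Fix $s\le q$. Let $B$ be a nonrandom symmetric matrix, and let $u^0,u^1,u^2$ be nonrandom vectors with entries bounded by $L$ in absolute value. For either choice of sign, consider the law of*

$$v^{-1}\big(\mathrm{tr}H(u^j),\ g_s(B\pm H(u^j))\big)_{j=0,1,2}.$$

*It changes by $o(1)$ in $d_{\rm BL}$, uniformly in $B$ and the $u^j$, when the $\xi_i$ are replaced by independent copies of $\mathcal G$.*

**Proof.** *Smoothing.* Let $A^{[s]}$ be the restriction of $\sum_{l=1}^sI^{\otimes(l-1)}\otimes A\otimes I^{\otimes(s-l)}$ to antisymmetric tensors, with $A^{[0]}=0$. It is linear in $A$. Its eigenvectors are the wedge products of $s$ eigenvectors of $A$, and its eigenvalues are the corresponding sums. Hence its largest eigenvalue is $g_s(A)$, and

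$$\|A^{[s]}\|_{\rm op}\le s\|A\|_{\rm op},\qquad(A^{[s]})^2\preceq s\,(A^2)^{[s]} .$$

Put $\beta=L^2/v$ and $g(A)=\beta^{-1}\log\mathrm{tr}\exp(\beta A^{[s]})$. Since $A^{[s]}$ has dimension at most $n^s$, we have $0\le g-g_s\le sv/L$. We may therefore replace $g_s$ by $g$. By mollification, it suffices to compare expectations of functions $f:\mathbf R^6\to\mathbf R$ whose derivatives of orders zero to three are bounded by one.

*One replacement.* Replace the matrices one at a time. At step $i$, condition on the other $n-1$ matrices, and let $\xi$ be either version of the $i$th. Then

$$H(u^j)=H_j+\delta_j,\qquad\delta_j=n^{-1/2}u_i^j\,(S_j^\top\xi+\xi^\top S_j),$$

where $H_j$ and $S_j$ are $H(u^j)$ and $M(u^j)$ computed without the $i$th matrix. Let $F(t)$ be the value of $f$ when every $\delta_j$ is replaced by $t\delta_j$. The expression $F(0)+F'(0)+F''(0)/2$ is a polynomial of degree two in $\xi$. It therefore has the same conditional mean for both versions. It remains to bound

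$$\mathrm{Rem}=F(1)-F(0)-F'(0)-F''(0)/2 .$$

*Derivatives.* Put $\mathcal A_j=\beta(B\pm H_j)^{[s]}$, $\Delta_j=\pm\beta\delta_j^{[s]}$ and $\mathcal P_j=e^{\mathcal A_j}/\mathrm{tr}\,e^{\mathcal A_j}$. Drop the index $j$ for the moment. By the theorem of Stahl (2013), for symmetric $\mathcal A$ and $\Delta$ there is a probability measure $\pi$ on $[-\|\Delta\|_{\rm op},\|\Delta\|_{\rm op}]$ such that

$$\psi(t)\equiv\log\frac{\mathrm{tr}\,e^{\mathcal A+t\Delta}}{\mathrm{tr}\,e^{\mathcal A}}=\log\int e^{tx}\,\pi(dx),\qquad t\in\mathbf R .$$

Differentiating $e^{\psi(t)}$ twice at zero gives

$$\omega^2\equiv\int x^2\,\pi(dx)=\int_0^1\mathrm{tr}(\mathcal P^\tau\Delta\mathcal P^{1-\tau}\Delta)\,d\tau\le\mathrm{tr}(\mathcal P\Delta^2).$$

The last step is the weighted arithmetic-geometric mean inequality in an eigenbasis of $\mathcal P$. We also have $\omega\le\|\Delta\|_{\rm op}$.

The derivatives of $\psi$ are cumulants of exponential tilts of $\pi$. Thus $|\psi'(0)|\le\omega$ and $|\psi''(0)|\le\omega^2$. If $\|\Delta\|_{\rm op}\le1$, then for $t\in[0,1]$ the tilted density is at most $e^2$, and so

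$$|\psi'(t)|\le C\omega,\qquad|\psi''(t)|\le C\omega^2,\qquad|\psi'''(t)|\le C\|\Delta\|_{\rm op}\,\omega^2 .$$

Define

$$\eta=\sum_{j=0}^2\Big\{|\mathrm{tr}\,\delta_j|/v+\big(\|\Delta_j\|_{\rm op}\,\mathrm{tr}(\mathcal P_j\Delta_j^2)\big)^{1/3}\Big\}.$$

Since $\beta v\ge1$, the chain rule gives $|F'(0)|\le C\eta$ and $|F''(0)|\le C\eta^2$. If $\max_j\|\Delta_j\|_{\rm op}\le1$, it also gives $|F'''|\le C\eta^3$ on $[0,1]$. Otherwise, boundedness of $f$ gives $|\mathrm{Rem}|\le C(1+\eta^3)$. Therefore

$$E|\mathrm{Rem}|\le CE\eta^3+CP\big(\max_j\|\Delta_j\|_{\rm op}>1\big).\tag{B.3}$$

*Moments.* The functional $A\mapsto\mathrm{tr}(\mathcal P_jA^{[s]})$ is linear and positive, and it maps $I$ to $s$. So it equals $\mathrm{tr}(\Gamma_jA)$ for some $\Gamma_j\succeq0$ of trace $s$, which does not depend on $\xi$. It follows that

$$\|\Delta_j\|_{\rm op}\le s\beta\|\delta_j\|,\qquad\mathrm{tr}(\mathcal P_j\Delta_j^2)\le s\beta^2\|\delta_j\Gamma_j^{1/2}\|^2 .$$

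Apply regularity and (B.1) conditionally, using $\|S_j\|\le\sqrt q\|S_j\|_{\rm op}$ and $\|S_j\Gamma_j^{1/2}\|\le\sqrt s\|S_j\|_{\rm op}$. Then apply Lemma B.2(i) to $S_j$. This yields

$$|\mathrm{tr}\,\delta_j|_\gamma+\big|\,\|\delta_j\Gamma_j^{1/2}\|\,\big|_\gamma\le\frac{CL^3v}{\sqrt n},\qquad\big|\,\|\delta_j\|\,\big|_\gamma\le CL^3v\sqrt{\frac qn}.$$

By Hölder's inequality, $E\eta^3\le CL^{15}\sqrt q\,n^{-3/2}$. By Markov's inequality, the probability in (B.3) is at most $CL^{5\gamma}(q/n)^{\gamma/2}$. The total error over the $n$ steps is thus at most

$$CL^{15}\sqrt{q/n}+CL^{5\gamma}\big(q/n^{1-2/\gamma}\big)^{\gamma/2},$$

which tends to zero. ∎

**Lemma B.4.** *(i) For $j=0,1,2$,*

$$\|M(w^j)^\top M(w^j)-D_0\|_{\rm op}=O_p(v),\qquad\|M(w^j)\|^2-\|M(w^0)\|^2=R(w^j)+O_p(v).$$

*In particular, $\|M(w^j)\|_{\rm op}=O_p(\sqrt p)$.*

*(ii) Fix $s<q$. Given the weights, the law of $v^{-1}\big(\phi_s(M(w^j))-\zeta_n-R(w^j)\big)_{j=0,1,2}$ is within $o_p(1)$, in $d_{\rm BL}$, of the law of three independent copies of $\phi_s(\mathcal G)/v$.*

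*(iii) $R(w^1)$ is $O_p(v^2/n)$ for sign weights and $O_p(v^2/\sqrt n)$ for multinomial weights.*

**Proof.** Put $\mathcal N(A)=|\mathrm{tr}A|+\|A\|_{\rm op}$. We first show that $\mathcal N(\mathcal G^\top\mathcal G-D_0)=O_p(v)$. The trace is centered with variance at most $2K^4v^2$. For a unit vector $x$, the Gaussian vector $\mathcal Gx$ has covariance at most $K^2I_p$. Bernstein's inequality then gives

$$P\big(\big|\,\|\mathcal Gx\|^2-x^\top D_0x\,\big|>C(\sqrt{pt}+t)\big)\le2e^{-t}.$$

Take $t$ to be a large multiple of $q$, and take a union bound over a $1/4$-net of the unit sphere with at most $9^q$ points. This bounds the operator norm.

Suppose for now that the $\xi_i$ are Gaussian. Given weights for which $\hat C$ is nonsingular, we can write $M(w^j)=\sum_lc_{jl}\mathcal G_l$. Here $\mathcal G_0,\mathcal G_1,\mathcal G_2$ are independent copies of $\mathcal G$, and $(c_{jl})=\hat C^{1/2}\to I_3$ in probability. For $l\ne l'$,

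$$\mathcal G_l^\top\mathcal G_{l'}+\mathcal G_{l'}^\top\mathcal G_l=\mathcal G_+^\top\mathcal G_+-\mathcal G_-^\top\mathcal G_-,\qquad\mathcal G_\pm=(\mathcal G_l\pm\mathcal G_{l'})/\sqrt2 ,$$

so these cross terms are $O_p(v)$ in $\mathcal N$. Hence

$$M(w^j)^\top M(w^j)-\hat C_{jj}D_0=\mathcal G_j^\top\mathcal G_j-D_0+o_p(v)\quad\text{in }\mathcal N .$$

The trace of $D(w^j)-\hat C_{jj}D_0$ has second moment at most $Cv^2/n$ in the Gaussian case. Its operator norm is $o_p(v)$ by Lemma B.2(ii). For Gaussian data we conclude that

$$\mathcal N\big(D_0+H(w^j)-\mathcal G_j^\top\mathcal G_j\big)=o_p(v).$$

Return to general data, and condition on weights bounded by $L$. Lemma B.3 with $s=1$, $B=0$ and each sign shows that $\mathcal N(H(w^j))=O_p(v)$. Part (i) now follows from Lemma B.2(ii) and the identity $\mathrm{tr}D(w^j)=\mathrm{tr}D_0+\zeta_n+R(w^j)$.

For (ii), note that $\phi_s(A)=\mathrm{tr}(A^\top A)-g_s(A^\top A)$, and that $g_s$ is $s$-Lipschitz in the operator norm. By the same identity and Lemma B.2(ii),

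$$\phi_s(M(w^j))-\zeta_n-R(w^j)=\mathrm{tr}\big(D_0+H(w^j)\big)-g_s\big(D_0+H(w^j)\big)+o_p(v).$$

By Lemma B.3 with $B=D_0$, we may evaluate the right side on Gaussian data. There it equals $\phi_s(\mathcal G_j)+o_p(v)$.

For (iii), given $w$, the variable $R(w)$ has mean $(\overline{w^2}-1)\,\mathrm{tr}D_0$, where $\mathrm{tr}D_0\le K^2v^2$. Its conditional variance is at most $K^4v^4n^{-2}\sum_i(w_i^2-1)^2$. Lemma B.1 gives the multinomial bound. For sign weights, use $\overline{w^2}-1=-\bar\epsilon^2$, $|w_i^2-1|\le3|\bar\epsilon|$ and $\bar\epsilon=O_p(n^{-1/2})$. ∎

**Lemma B.5.** *(i) Under Assumption 3.3(ii), the cdf $F_n$ of $\phi_s(\mathcal G)/v$ satisfies*

$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_t\ \{F_n(t+\epsilon)-F_n(t)\}=0 .\tag{B.4}$$

*(ii) Assumption 3.3(ii) holds if $s<q$ is bounded and the covariance of $\mathrm{vec}(\mathcal G)$ is at least $cI$ for a constant $c>0$.*

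**Proof.** (i) Write $\mathcal G$ as a linear function of a standard normal vector in $\mathbf R^{pq}$, and use polar coordinates. Since $\phi_s$ is homogeneous of degree two, $\phi_s(\mathcal G)=\Xi\cdot\chi^2_{pq}$ with independent factors. The assumption gives $1/\Xi=O_p(1)$. For every $N\ge1$, the law of $\chi_N^2/\sqrt N$ gives mass at most $C\sqrt h$ to an interval of length $h\le1$. Hence

$$F_n(t+\epsilon)-F_n(t)\le P(\Xi<\sqrt\epsilon)+C\epsilon^{1/4}.$$

(ii) Write $\mathcal G=\sqrt c\,Z+\mathcal G'$, where $Z$ has i.i.d. $N(0,1)$ entries and is independent of $\mathcal G'$. Form $\lfloor q/(s+1)\rfloor\ge q/(2s+2)$ disjoint groups of $s+1$ columns. Because $\phi_s$ is the squared distance to the matrices of rank at most $s$, it is at least the sum over groups of their smallest squared singular values.

Within a group, that value is at least $(s+1)^{-1}$ times the smallest squared distance from a column to the span of the others. Conditionally on $\mathcal G'$ and the other columns, each such squared distance stochastically dominates $c\chi^2_{p-s}$. We have $p-s\ge p/(s+1)$ and $P(\chi_N^2\le\epsilon N)\le\sqrt{e\epsilon}$. So each group contributes at least $c\epsilon p/(s+1)^2$, except with probability at most $(s+1)\sqrt{e\epsilon}$. By Markov's inequality, at least half of the groups do so, except with probability at most $2(s+1)\sqrt{e\epsilon}$. ∎

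**Lemma B.6.** *Let $A_{n,1},A_{n,2}$ be conditionally i.i.d. given the data, with conditional $(1-\alpha)$-quantile $\hat t_n$. Let $F_n$ be cdfs satisfying (B.4). Suppose the law of $(A_{n,1},A_{n,2})$ is within $o(1)$ of $F_n\otimes F_n$ in $d_{\rm BL}$. Then, for each small $\epsilon>0$,*

$$P\big(F_n^{-1}(1-\alpha-\epsilon)\le\hat t_n\le F_n^{-1}(1-\alpha+\epsilon)\big)\to1 .$$

**Proof.** Approximate indicators of quadrants by Lipschitz functions and use (B.4). This shows that the joint cdf of $(A_{n,1},A_{n,2})$ is uniformly within $o(1)$ of the product cdf. Fix $u\in(0,1)$ and put $t_n=F_n^{-1}(u)$. By (B.4), $F_n(t_n)\to u$. The variable $P(A_{n,1}\le t_n\mid\text{data})$ therefore has mean $u+o(1)$ and second moment $u^2+o(1)$, so it tends to $u$ in probability. Take $u=1-\alpha\pm\epsilon$. ∎
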